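# The exact threshold of the adaptive proximal extrapolated gradient method for convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive proximal extrapolated gradient method has two parameters: an extrapolation weight $\delta$, and a constant $\alpha$ that multiplies a secant estimate of the inverse Lipschitz constant. For every $\delta>0$ we find the exact threshold $\kappa_*(\delta)$ for $\alpha$ in the minimization of a convex function with Lipschitz gradient plus a closed convex function. If $\alpha<\kappa_*(\delta)$ and a minimizer exists, the iterates converge weakly to a minimizer in any Hilbert space. If $\alpha>\kappa_*(\delta)$, they can stay away from the solution set of a smooth convex problem over a polytope, whose dimension depends on the parameters. The threshold is expressed through the inverse tangent integral, and $\kappa_*(1)\approx0.583$. For smooth unconstrained problems the exact threshold is strictly larger and equals $\sqrt{2/(\delta^2+(1+\delta)^2)}$. Both values lie strictly below the known upper bound $2/(2\delta+1)$. The behaviour at the thresholds themselves is not decided.

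## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space. We study the problem
$$\min_{x\in\mathcal H}\ \Phi(x):=f(x)+g(x) \tag{1}$$
under the following assumptions:

**(A1)** $f:\mathcal H\to\mathbb R$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz for some unknown $L>0$;

**(A2)** $g:\mathcal H\to\,]-\infty,+\infty]$ is proper, convex and lower semicontinuous;

**(A3)** the solution set $\mathcal S$ is nonempty.

We write $\Phi_*$ for the optimal value. Problem (1) is the monotone variational inequality with operator $F=\nabla f$.

Malitsky [8] introduced the projected reflected gradient method, which converges with a constant step $\lambda<(\sqrt2-1)/L$. Yang and Liu [14], and then Chang, Liu, Bai and Yang [3], removed the need to know $L$ by using the scheme
$$\begin{aligned}
y_n&=x_n+\delta(x_n-x_{n-1}),\\
\lambda_n&=\min\Big\{\lambda_{n-1},\ \frac{\alpha\|y_n-y_{n-1}\|}{\|F(y_n)-F(y_{n-1})\|}\Big\},\\
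x_{n+1}&=\operatorname{prox}_{\lambda_ng}(x_n-\lambda_nF(y_n)).
\end{aligned}\tag{2}$$
The convergence range given in [3] is $\delta>(\sqrt5-1)/2$ and $\alpha<\kappa(\delta)$, where
$$\kappa(\delta)=\frac1{\delta\big(1+\sqrt{1+\delta^2/(\delta^2+\delta-1)}\big)}\le\frac12 .$$
For $\delta<1$ that paper adds a correction step, which it drops when $F$ is a gradient. It also shows, with $f=\frac12\|\cdot\|^2$, that convergence can fail when $\alpha>2/(2\delta+1)$. It leaves open the parameters between these bounds, and in particular all $\delta\le(\sqrt5-1)/2$.

Larger constants are known for related algorithms. For problem (1), Malitsky [9, Algorithm 3] allows a secant constant up to $\frac32(\sqrt2-1)$, using linesearch and variable extrapolation. Malitsky and Mishchenko [10] analyse secant rules without extrapolation. For constant steps and $\delta=1$, the range $\lambda L<1/2$ is known for projections (see the discussion in [2]), and Shehu [13] found the sharp constant $1/\sqrt3$ for unconstrained affine monotone operators. These results do not locate the threshold of (2), whose step rule controls $F$ only on consecutive pairs of points.

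Our aim is to locate it for problem (1). Put $D=\delta(1+\delta)$ and $\operatorname{Ti}(m)=\int_0^m\frac{\arctan s}{s}\,ds$. For $m>0$ let
$$r(m)=m\exp\Big(-\frac2\pi\operatorname{Ti}(m)\Big),\qquad J(m)=1+\frac2\pi\Big(m+(1+m^2)\arctan\frac1m\Big),$$
and set $r(0)=0$, $J(0)=2$. Define positive numbers $\kappa_*(\delta)$ and $\kappa_0(\delta)$ by
$$\kappa_*(\delta)^2=\min_{\substack{m\ge0\\ (1+\delta)r(m)\le1}}\frac{J(m)}{1+2D(1+r(m))},\qquad \kappa_0(\delta)^2=\frac2{1+2D}. \tag{3}$$
We prove the following for every $\delta>0$.

- If $\alpha<\kappa_*(\delta)$, scheme (2) converges weakly on every problem satisfying (A1)–(A3). If $\alpha>\kappa_*(\delta)$, it fails on some finite-dimensional problem in which $g$ is the indicator function of a polytope.
- For $g=0$, the corresponding threshold is $\kappa_0(\delta)$, and $\kappa_*(\delta)<\kappa_0(\delta)<2/(2\delta+1)$.

The examples are also monotone variational inequalities, so they lower the upper bound of [3] for that class to $\kappa_*(\delta)$. Our convergence statement concerns gradients only.

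The proofs build on several known ideas. Weighted sums of convexity inequalities at different time lags are Zames–Falb multipliers [15], which were brought to optimization in [6]. Our argument for $g=0$ extends to $\delta>0$ the way [10] estimates the inner product of consecutive gradients. Constructions of counterexamples from periodic orbits appear in [4, 5, 12], and we use roots of unity as in [5]. The new ingredient is an explicit multiplier with infinitely many lags, together with cycles that match it in the limit. Both come from the spectral factorization of a single algebraic function.

Section 2 collects the facts we need. Section 3 states the algorithm, constructs the multiplier, and proves convergence and an ergodic rate. Section 4 constructs the examples. Section 5 compares the bounds, and Section 6 concludes.

## 2 Preliminaries

**Fact 1** [1]. We have $p=\operatorname{prox}_{\lambda g}(x)$ if and only if $(x-p)/\lambda\in\partial g(p)$. Under (A1),
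$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\tfrac L2\|x-y\|^2\qquad\forall x,y\in\mathcal H.$$

**Fact 2** (Opial [11]). Suppose that $\|x_n-\bar x\|$ converges for each $\bar x\in\mathcal S$, and that all weak cluster points of $\{x_n\}$ lie in $\mathcal S$. Then $\{x_n\}$ converges weakly to a point of $\mathcal S$.

Let $\mathcal P$ be the class of functions that are analytic on $\mathbb C\setminus[1,\infty[$, are real on $]-\infty,1[$, and have nonnegative imaginary part in the upper half-plane.

**Fact 3** [7, Theorem 1]. Let $\Gamma(z)=\sum_{j\ge0}\gamma_jz^j$ have real coefficients. The following are equivalent:

1. $\gamma_j=\int_0^1s^j\,d\varsigma(s)$ for a finite positive measure $\varsigma$ on $[0,1]$;
2. $\Gamma\in\mathcal P$ and $\Gamma\ge0$ on $]-\infty,1[$;
3. $z\Gamma(z)\in\mathcal P$.

In particular, such coefficients are nonnegative and nonincreasing.

**Fact 4.** For $a\ge0$ and $k>0$,
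$$\frac1\pi\int_0^\pi\ln(2\cosh a-2\cos\varphi)\,d\varphi=a,$$
$$\int_0^{\pi/2}\operatorname{arcsinh}(k\sin\varphi)\,d\varphi=\operatorname{Ti}(k),\qquad \operatorname{Ti}(k)-\operatorname{Ti}(1/k)=\frac\pi2\ln k.$$
The first identity is Jensen's formula. The other two follow by differentiation in $k$.

On the unit circle we write $t=t(z)=|1-z|^2=2-z-z^{-1}$. The mean over the unit circle is denoted by $\mathbb M[\cdot]$.

## 3 Proximal Extrapolated Gradient Method below the Threshold

The following is [3, Algorithm 1] for $F=\nabla f$, without the correction step and without restrictions on the parameters.

**Algorithm 1** (PEG for problem (1)).

*Step 0.* Choose $\delta,\alpha,\lambda_0>0$ and $x_0\in\mathcal H$. Put $y_0=x_0$ and $x_1=\operatorname{prox}_{\lambda_0g}(x_0-\lambda_0\nabla f(x_0))$.

*Step 1.* For $n=1,2,\dots$, compute $y_n,\lambda_n,x_{n+1}$ by (2) with $F=\nabla f$. A quotient with zero denominator is read as $+\infty$.

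The steps are nonincreasing and bounded below by $\min\{\lambda_0,\alpha/L\}$, so they have a positive limit. From now on $\delta>0$ is fixed, and we abbreviate $\kappa_*=\kappa_*(\delta)$ and $\kappa_0=\kappa_0(\delta)$.

**Lemma 1.** *The minimum in (3) is attained at some $m>0$. Fix such an $m$ and put*
$$\mu=m^2,\quad r=r(m),\quad J=J(m),\quad \beta=D\kappa_*^2,\quad \nu=\beta r-\mu .$$
*Then*
$$J=\kappa_*^2+2\beta(1+r),\qquad \nu\ge0,\qquad (1+\delta)\nu=\nu/r, \tag{4}$$
$$\frac2{1+4\delta+2\delta^2}\le\kappa_*^2<\kappa_0^2<\frac4{(2\delta+1)^2}, \tag{5}$$
$$m<0.55,\qquad r<0.4,\qquad \mu<2r^2. \tag{6}$$

*Proof.* By Fact 4, $r(m)=\exp(-\frac2\pi\operatorname{Ti}(1/m))$ increases from $0$ to $1$. The feasible set in (3) is therefore a compact interval. Differentiation gives
$$\frac{r'(m)}{r(m)}=\frac2{\pi m}\arctan\frac1m,\qquad J'(m)=\frac{4m}\pi\arctan\frac1m,$$
so $dJ/dr=2m^2/r$. If $Q$ denotes the quotient in (3), then $dQ/dr$ has the sign of $m^2/r-DQ$. This is negative for small $m$, so every minimizer is positive and $\kappa_*<\kappa_0$. At a minimizer we have $\mu/r\le\beta$, with equality unless $(1+\delta)r=1$. This proves (4). The remaining parts of (5) follow from $J\ge2$, $Dr\le\delta$ and $(2\delta+1)^2=1+4D$.

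Integrating $J'$ gives
$$J=2+\mu-\frac4\pi\int_0^ms\arctan s\,ds\le2+\mu. \tag{7}$$
Since $(1+\delta)r\le1$, we have $D\le(1-r)/r^2$. Hence
$$\frac\mu r\le\beta=\frac{J}{D^{-1}+2+2r}\le\frac{(2+\mu)(1-r)}{2-r^2},$$
which rearranges to
$$\frac\mu r\le\frac{2(1-r)}{2-r}. \tag{8}$$

Let $E(m)=m/r(m)=\exp(\frac2\pi\operatorname{Ti}(m))$. The left side of (8) is $mE(m)$, which increases with $m$, while the right side decreases. The bounds
$$m-\frac{m^3}9\le\operatorname{Ti}(m)\le m-\frac{m^3}9+\frac{m^5}{25}\qquad(0\le m\le1)$$
give $1.40<E(0.55)<1.41$ and $0.39<r(0.55)<0.4$. At $m=0.55$, the left side of (8) thus exceeds $0.77$ and the right side is below $0.76$. It follows that $m<0.55$, $r<0.4$ and $\mu/r^2<1.41^2<2$. $\square$

**Remark 1.** By (5), $\kappa_*(\delta)>1/(1+\delta)$. On the other hand, $\kappa(\delta)<1/(1+\delta)$ wherever $\kappa$ is defined, because there $(1-\delta^2)(\delta^2+\delta-1)\le\delta^2/4<\delta^4$. So our range strictly contains that of [3].

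### 3.1 Construction of the Multiplier

**Lemma 2.** *There is a function $\omega(z)=\sum_{j\ge0}\omega_jz^j$, continuous and without zeros on the closed unit disc, with the following properties.*

(i) *$r=\omega_0\ge\omega_1\ge\dots\ge0$ and $\sum_j\omega_j=1$.*

(ii) *$1/\omega(z)=1/r-\sum_{j\ge1}k_jz^j$, where $k_1\ge k_2\ge\dots\ge0$ and $\sum_jk_j=1/r-1$. Moreover $0<\omega_1\le r(1-r)$.*

(iii) *On the unit circle put $W=|\omega|^2$ and $P=t+\mu(1-W)$. Then*
$$P=\frac\mu W-\mu,\qquad P(1-W)=t,\qquad \mathbb M[P]=J. \tag{9}$$

*Proof.* For $\varphi\in\,]0,\pi]$, let $v(\varphi)\in\,]0,1[$ solve $(1-v)^2/v=\mu(2-2\cos\varphi)$. Define
$$\omega(z)=\exp\Big(\frac1\pi\int_0^\pi\operatorname{Log}\frac{1-v(\varphi)}{1-v(\varphi)z}\,d\varphi\Big).$$
Since $1-v(\varphi)\sim m\varphi$ as $\varphi\to0$, the function $\ln(1-v)$ is integrable. On the closed disc we have $1-v\le|1-vz|\le2$. So $\omega$ is continuous and has no zeros there, and $\omega(1)=1$.

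The function $\omega$ is analytic off $[1,\infty[$ and positive on $]-\infty,1[$. For $\operatorname{Im}z>0$ its argument is an average of numbers in $]0,\pi[$. Thus both $\omega$ and $1/\omega(0)-1/\omega$ belong to $\mathcal P$. Fact 3 gives the signs and monotonicity in (i) and (ii). The values of the two sums follow by letting $z\uparrow1$, once we know that $\omega(0)=r$.

On the circle, $|1-vz|^2=(1-v)^2+vt$. By Fact 4,
$$-\ln W=\frac1\pi\int_0^\pi\ln\frac{2+t/\mu-2\cos\varphi}{2-2\cos\varphi}\,d\varphi=\operatorname{arccosh}\Big(1+\frac t{2\mu}\Big)=2\operatorname{arcsinh}\frac{\sqrt t}{2m}.$$
The mean value property and Fact 4 now give
$$\ln\omega(0)=\tfrac12\mathbb M[\ln W]=-\tfrac2\pi\operatorname{Ti}(1/m)=\ln r .$$
Also $\omega_1/r^2=k_1\le1/r-1$, and $\omega_1>0$ by (i) because $r<1$.

The formula for $\ln W$ yields $\mu(1-W)^2=tW$, which gives the first two identities in (9). These imply $P^2=t(P+\mu)$, so $P=t/2+\sqrt{t^2/4+\mu t}$. Substituting $t=4\sin^2\varphi$ and then $s=\cos\varphi$, we get
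$$\mathbb M[P]=1+\frac4\pi\int_0^1\sqrt{1+\mu-s^2}\,ds=J.\qquad\square$$

The Fourier coefficients $W_j=\sum_i\omega_i\omega_{i+|j|}$ of $W$ are nonnegative, nonincreasing in $|j|$, and sum to $1$. By (9), $J=2+\mu(1-W_0)$.

On the unit circle define
$$G=P\,(1+z\omega)=P-\mu z\omega+\mu z/\overline\omega .$$
Lemma 2 gives the absolutely convergent expansion
$$G=G_0-\sum_{j\ge1}p_jz^j-\sum_{j\ge1}q_jz^{-j},$$
where
$$\begin{aligned}
p_1&=1-\mu/r+\mu(W_1+r),& p_j&=\mu(W_j+\omega_{j-1})\quad(j\ge2),\\
q_1&=1+\mu(W_1+k_2),& q_j&=\mu(W_j+k_{j+1})\quad(j\ge2).
\end{aligned}$$
Since $G(1)=0$, we have $G_0=\sum_jp_j+\sum_jq_j$.

The weights used in the convergence proof are
$$a_1=p_1-\delta\nu,\qquad b_0=G_0-\nu,\qquad b_1=q_1+(1+\delta)\nu,$$
and $a_j=p_j$, $b_j=q_j$ for $j\ge2$. We also put
$$\bar a_j=\sum_{i\ge j}a_i,\qquad \sigma=\tfrac12\kappa_*^2\delta^2 .$$

The next inequality is the core of the argument. It holds for arbitrary sequences.

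**Lemma 3.** *Let $\{d_n\}_{n\in\mathbb Z}$ and $\{u_n\}_{n\in\mathbb Z}$ be sequences in $\mathcal H$ such that only finitely many of the vectors $d_n$ and $u_n-u_{n-1}$ are nonzero. Put*
$$U_j=\sum_n\langle u_n,d_{n+j}\rangle,\qquad V_j=-\sum_n\langle u_n+d_n,d_{n+j}\rangle,$$
*and $R=(1+\delta)U_1+U_0-\delta U_{-1}$. Then*
$$\begin{aligned}
\sum_n\|u_n-u_{n-1}\|^2\ge{}&\kappa_*^2\sum_n\|(1+\delta)d_n-\delta d_{n-1}\|^2\\
&+2\Big(\sum_{j\ge1}a_jU_{-j}-\nu R\Big)+2\Big(b_0V_0-\sum_{j\ge1}b_jV_j\Big).
\end{aligned}\tag{10}$$

*Proof.* For $z\ne1$, (9) gives $P^2/t=\mu/W$, and therefore
$$|G|^2/t=P+2\mu+2\mu\operatorname{Re}(z/\overline\omega).$$
The part of $G$ with exponents $\le0$ is the corresponding part of $P$ plus $\mu(z/\overline\omega-z/r)$. Twice its real part equals
$$P+J+2\mu\operatorname{Re}(z/\overline\omega)-\frac{2\mu}r\operatorname{Re}z .$$
Comparing the last two expressions, we obtain
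$$\frac{|G|^2}t=2G_0-2\sum_{j\ge1}q_j\operatorname{Re}z^j-(J-2\mu)+\frac{2\mu}r\operatorname{Re}z. \tag{11}$$

Let $e_n\in\mathcal H$ be the Fourier coefficients of the bounded function $G(z)(1-z^{-1})^{-1}\sum_nd_nz^n$. They tend to zero as $|n|\to\infty$, and
$$e_n-e_{n+1}=G_0d_n-\sum_{j\ge1}p_jd_{n-j}-\sum_{j\ge1}q_jd_{n+j}.$$
Put $c_j=\sum_n\langle d_n,d_{n+j}\rangle$, so that $V_j=-U_j-c_j$. Summation by parts, and Parseval's identity with (11), give
$$\sum_n\langle u_n-u_{n-1},e_n\rangle=G_0U_0-\sum_jp_jU_{-j}-\sum_jq_jU_j,$$
$$\sum_n\|e_n\|^2=2G_0c_0-2\sum_jq_jc_j-(J-2\mu)c_0+\frac{2\mu}rc_1 .$$
Expanding $\sum_n\|u_n-u_{n-1}+e_n\|^2\ge0$ now yields
$$\sum_n\|u_n-u_{n-1}\|^2\ge(J-2\mu)c_0-\frac{2\mu}rc_1+2\sum_jp_jU_{-j}+2G_0V_0-2\sum_jq_jV_j. \tag{12}$$

By (4), the first term on the right of (10) equals $(J-2\beta r)c_0-2\beta c_1$. Using (4) again, the right side of (10) minus the right side of (12) is
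$$-2\nu\big[c_0+V_0+(1+\delta)(c_1+V_1)+\delta U_{-1}+R\big]=0.\qquad\square$$

To estimate the last two terms of (10) by convexity, we need sign conditions on the weights. Call a sequence $\{\gamma_j\}_{j\ge1}$ *admissible* if
$$\gamma_1\ge(1+\delta)\gamma_2\quad\text{and}\quad\gamma_2\ge\gamma_3\ge\dots\ge0 .$$

**Lemma 4.** *The weights have the following properties.*

(i) *$b_1\ge b_2\ge\dots\ge0$ and $b_0-\sum_{j\ge1}b_j=\bar a_1-2\nu>0$.*

(ii) *The sequence $(a_1,a_2,\dots)$ is admissible.*

(iii) *The sequence $(\bar a_1+\sigma,\bar a_2,\bar a_3,\dots)$ is admissible.*

*Proof.* By Lemma 2, the sequences $\{b_j\}_{j\ge1}$, $\{a_j\}_{j\ge2}$ and $\{\bar a_j\}_{j\ge2}$ are nonnegative and nonincreasing. By (4), $\delta\nu=(1-r)(\beta-\mu/r)$. Also $\sum_jp_j=J/2+\mu-\mu/r$. Consequently
$$a_1=1-(1-r)(\beta+\mu)+\mu W_1,\qquad \bar a_1=\frac J2-(1-r)\beta=\frac{\kappa_*^2}2+2\beta r. \tag{13}$$

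(i) From $G(1)=0$ and (13),
$$b_0-\sum_{j\ge1}b_j=\bar a_1-2\nu=\kappa_*^2/2+2\mu>0 .$$

(ii) We use $1+\delta\le1/r$ and $W_2\le W_1\le\omega_1\le r(1-r)$. With (13), these give
$$a_1-(1+\delta)a_2\ge1-(1-r)\beta-\mu(1-r)(3-r).$$
By (4) and (7), $(1+r)\beta\le1+\mu/2$. Multiplying by $1+r$ and using (6), we find
$$\begin{aligned}
(1+r)\big(a_1-(1+\delta)a_2\big)&\ge2r-\mu(1-r)\big[\tfrac12+(3-r)(1+r)\big]\\
&\ge2r\big[1-4.14\,r(1-r)\big]\ge2r(1-4.14\cdot0.24)>0 .
\end{aligned}$$

(iii) By (13), (5) and $\beta r\ge\mu$,
$$\bar a_1+\sigma\ge2\mu+\frac{1+\delta^2}{1+4\delta+2\delta^2}\ge2\mu+0.28 .$$
The last step holds because $0.44\delta^2-1.12\delta+0.72$ has negative discriminant.

Next, (7) and $m<0.55$ give
$$W_0=\frac4{\pi m^2}\int_0^ms\arctan s\,ds\ge\frac{4m}{3\pi}\Big(1-\frac{m^2}5\Big)\ge0.39\,m .$$
Convexity of the exponential gives $m/r\le e^{2m/\pi}\le1+0.77m$ on $[0,0.55]$. Since $\bar a_2\le\mu\big(\frac{1-W_0}2+1-r\big)$, we conclude that
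$$\begin{aligned}
(1+\delta)\bar a_2-2\mu\le\frac{\bar a_2}r-2\mu&\le m(1+0.77m)(1.5-0.195m)-3m^2\\
&\le1.5m-2.04m^2\le\frac{2.25}{8.16}<0.28 .\qquad\square
\end{aligned}$$

### 3.2 Convergence Analysis

We first normalize a run of Algorithm 1. Take $\bar x\in\mathcal S$. Replace $f$ and $g$ by
$$f-f(\bar x)-\langle\nabla f(\bar x),\cdot-\bar x\rangle\quad\text{and}\quad g-g(\bar x)+\langle\nabla f(\bar x),\cdot-\bar x\rangle .$$
Then multiply both functions by $\lim_n\lambda_n$ and divide the steps by this limit. The iterates are unchanged, and now $f,g\ge0$ and $\lambda_n\downarrow1$. If $g$ was zero, it remains zero.

Given $\varepsilon\in\,]0,1/3[$, discard finitely many iterates and renumber, so that $x_n\in\operatorname{dom}g$ and $\theta_n:=1/\lambda_n\in[1-\varepsilon,1]$ for all $n\ge0$. Put $d_n=x_{n+1}-x_n$ and $u_n=\nabla f(y_n)$. By Fact 1 and (2),
$$s_n:=-u_n-\theta_nd_n\in\partial g(x_{n+1})\qquad(n\ge0), \tag{14}$$
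$$\|u_n-u_{n-1}\|\le\alpha\|(1+\delta)d_{n-1}-\delta d_{n-2}\|\qquad(n\ge2). \tag{15}$$

Define
$$\hat f_0=f(x_0),\qquad(1+\delta)\hat f_n=f(y_n)+\delta\hat f_{n-1}\quad(n\ge1).$$
Since $(1+\delta)x_n=y_n+\delta x_{n-1}$, convexity and induction give $\hat f_n\ge f(x_n)\ge0$.

**Lemma 5.** *If $\{\gamma_j\}$ is admissible, then for all $n\ge1$,*
$$\sum_{j=1}^n\gamma_j\langle u_n,d_{n-j}\rangle\ge\sum_{j=1}^n\gamma_j(\hat f_{n-j+1}-\hat f_{n-j}).$$

*Proof.* For $0\le j\le n$, put $B_j=\hat f_{n-j}-f(y_n)-\langle u_n,x_{n-j}-y_n\rangle$. Then $B_j\ge0$ by convexity, and $(1+\delta)B_0=\delta B_1$. The left side minus the right side is
$$\sum_{j=1}^n\gamma_j(B_j-B_{j-1})=\Big(\frac{\gamma_1}{1+\delta}-\gamma_2\Big)B_1+\sum_{j=2}^n(\gamma_j-\gamma_{j+1})B_j+\gamma_{n+1}B_n\ge0.\qquad\square$$

Write $\Sigma_N=\sum_{n=0}^{N-1}\|d_n\|^2$. In the next two proofs, $K$ denotes constants that do not depend on $N$.

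**Lemma 6.** *If $\alpha<\kappa_*$, then $\sum_n\|x_{n+1}-x_n\|^2<\infty$.*

*Proof.* By (5), we may choose $\varepsilon$ so that
$$4b_0\varepsilon<\kappa_*^2-\alpha^2,\qquad \alpha(1+2\delta)\le2-\varepsilon .$$
Fix $N\ge3$. We apply Lemma 3 to the truncated sequences
$$\tilde d_n=\begin{cases}d_n,&0\le n<N,\\0,&\text{otherwise},\end{cases}\qquad \tilde u_n=\begin{cases}u_{\min\{n,N\}},&n\ge0,\\0,&n<0.\end{cases}$$
Put $\tilde x_n=x_{\min\{n,N\}}$. Put $\tilde y_n=y_n$ for $1\le n\le N$, and $\tilde y_n=x_N$ for $n>N$.

*The terms involving $g$.* For $j\ge0$, let $S_j=\sum_{n=0}^{N-1}\langle s_n,\tilde d_{n+j}\rangle$. By (14) and the Cauchy–Schwarz inequality, $|V_j-S_j|\le\varepsilon\Sigma_N$. The subgradient inequality gives $S_0\ge g(x_N)-g(x_0)$. Since $g\ge0$, it also gives, for $k\ge1$,
$$\sum_{j=1}^kS_j\le\sum_{n=1}^N\big(g(\tilde x_{n+k})-g(\tilde x_n)\big)\le k\,g(x_N).$$
Multiply the last inequality by $b_k-b_{k+1}\ge0$ and sum over $k$. This yields $\sum_{j\ge1}b_jS_j\le g(x_N)\sum_{j\ge1}b_j$. By Lemma 4(i),
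$$b_0V_0-\sum_{j\ge1}b_jV_j\ge-2b_0\varepsilon\Sigma_N-K. \tag{16}$$

*The terms involving $f$.* Separating the indices $n<N$ from the indices $n\ge N$, we have
$$\sum_{j\ge1}a_jU_{-j}=\sum_{n=1}^{N-1}\sum_{j=1}^na_j\langle u_n,d_{n-j}\rangle+\sum_{j=1}^N\bar a_j\langle u_N,d_{N-j}\rangle .$$
Add $\sigma\langle u_N,d_{N-1}\rangle$ and apply Lemma 5, using Lemma 4(ii) and (iii). Apart from the term with $\sigma$, each difference $\hat f_{i+1}-\hat f_i$ receives the total weight $a_1+\dots+a_{N-1-i}+\bar a_{N-i}=\bar a_1$. Hence
$$\sum_{j\ge1}a_jU_{-j}+\sigma\langle u_N,d_{N-1}\rangle\ge\bar a_1(\hat f_N-\hat f_0)+\sigma(\hat f_N-\hat f_{N-1}).$$
In $R$, the term with $n=0$ does not depend on $N$, and the terms with $n>N$ vanish. So
$$R\le K+\sum_{n=1}^N\langle u_n,\tilde y_{n+2}-\tilde y_n\rangle\le K+\sum_{n=1}^N\big(f(\tilde y_{n+2})-f(\tilde y_n)\big)\le K+2\hat f_N .$$
As $\bar a_1>2\nu\ge0$ and $\hat f_N\ge0$, we obtain
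$$\sum_{j\ge1}a_jU_{-j}-\nu R\ge-\sigma\big(\langle u_N,d_{N-1}\rangle-\hat f_N+\hat f_{N-1}\big)-K. \tag{17}$$

*The step size rule.* Let $Q_N=\sum_{n=0}^{N-1}\|(1+\delta)\tilde d_n-\delta\tilde d_{n-1}\|^2$. The triangle inequality in $\mathcal H^N$ gives $Q_N\ge\Sigma_N$. By (15), the left side of (10) is at most $K+\alpha^2Q_N$. The first term on its right side equals $\kappa_*^2Q_N+2\sigma\|d_{N-1}\|^2$. Inserting (16) and (17) into (10) therefore gives
$$(\kappa_*^2-\alpha^2-4b_0\varepsilon)\Sigma_N\le K+2\sigma\Delta_N, \tag{18}$$
where
$$\Delta_N=\langle u_N,d_{N-1}\rangle-\|d_{N-1}\|^2-\hat f_N+\hat f_{N-1}.$$

*The boundary term.* By (14), (15) and Young's inequality,
$$\begin{aligned}
\langle u_N,d_{N-1}\rangle&=\langle u_N-u_{N-1},d_{N-1}\rangle-\theta_{N-1}\|d_{N-1}\|^2-\langle s_{N-1},d_{N-1}\rangle\\
&\le\big(\alpha+\tfrac32\alpha\delta-1+\varepsilon\big)\|d_{N-1}\|^2+\tfrac12\alpha\delta\|d_{N-2}\|^2+g(x_{N-1})-g(x_N).
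\end{aligned}$$
Put $\Psi_N=\hat f_N+g(x_N)+\frac12\alpha\delta\|d_{N-1}\|^2$. By the choice of $\varepsilon$, we get $\Delta_N\le\Psi_{N-1}-\Psi_N$. Since $\Psi_N\ge0$, it follows that $\liminf_N\Delta_N\le0$. Thus (18) bounds the nondecreasing sequence $\Sigma_N$ along a subsequence, and the lemma follows. $\square$

**Lemma 7.** *If $g=0$ and $\alpha<\kappa_0$, then $\sum_n\|x_{n+1}-x_n\|^2<\infty$.*

*Proof.* Choose $\varepsilon$ so that $\varepsilon':=2(1-3\varepsilon)-\alpha^2(1+2D+2D\varepsilon)>0$. Put $T_N=\sum_{n=1}^N\langle u_n,d_{n-1}\rangle$. Lemma 5 with the sequence $(1,0,0,\dots)$ gives $T_N\ge-\hat f_0$.

Since $u_n=-\theta_nd_n$, expanding the squares yields
$$\|u_n-u_{n-1}\|^2\ge(1-3\varepsilon)\big(\|d_n\|^2+\|d_{n-1}\|^2\big)+2\langle u_n,d_{n-1}\rangle$$
and
$$\begin{aligned}
\|(1+\delta)d_{n-1}-\delta d_{n-2}\|^2\le{}&\big((1+\delta)^2+D\varepsilon\big)\|d_{n-1}\|^2+(\delta^2+D\varepsilon)\|d_{n-2}\|^2\\
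&+2D\langle u_{n-1},d_{n-2}\rangle .
\end{aligned}$$
Square (15) and sum over $2\le n\le N$ to obtain
$$\varepsilon'\Sigma_N+2T_N\le K+2\alpha^2D\,T_{N-1}.$$
Here $\alpha^2D<1$, so $T_N$ is bounded above. It is also bounded below, and hence $\Sigma_N$ is bounded. $\square$

**Theorem 1.** *Assume (A1)–(A3) and let $\delta>0$. Suppose that $0<\alpha<\kappa_*(\delta)$, or that $g=0$ and $0<\alpha<\kappa_0(\delta)$. Then, for every $x_0\in\mathcal H$ and $\lambda_0>0$, the sequence $\{x_n\}$ generated by Algorithm 1 converges weakly to a point of $\mathcal S$. Moreover,*
$$\sum_{n\ge1}\big(\Phi(x_n)-\Phi_*\big)<\infty .$$

*Proof.* We return to the original scaling and numbering. Let $\bar x\in\mathcal S$. Fact 1 and convexity give
$$f(x_{n+1})-f(\bar x)\le\langle\nabla f(y_n),x_{n+1}-\bar x\rangle+\tfrac L2\|x_{n+1}-y_n\|^2,$$
$$g(x_{n+1})-g(\bar x)\le-\langle d_n/\lambda_n+\nabla f(y_n),x_{n+1}-\bar x\rangle .$$
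Adding these inequalities, we get for $n\ge1$
$$\|x_{n+1}-\bar x\|^2+2\lambda_n\big(\Phi(x_{n+1})-\Phi_*\big)\le\|x_n-\bar x\|^2+\lambda_nL\|d_n-\delta d_{n-1}\|^2 .$$
The last term is summable by Lemma 6 or Lemma 7. So $\|x_n-\bar x\|$ converges. Since $\inf_n\lambda_n>0$, the objective gaps are summable. The function $\Phi$ is weakly lower semicontinuous, so every weak cluster point lies in $\mathcal S$. Fact 2 completes the proof. $\square$

**Remark 2.** The proof uses only that the steps are eventually nonincreasing, have a positive limit, and satisfy $\lambda_n\|\nabla f(y_n)-\nabla f(y_{n-1})\|\le\alpha\|y_n-y_{n-1}\|$. Theorem 1 therefore also covers [3, Algorithm 2] without correction, in which the steps may grow during finitely many iterations.

### 3.3 Ergodic Convergence Rate

**Theorem 2.** *Under the hypotheses of Theorem 1,*
$$\Phi\Big(\frac1n\sum_{k=1}^nx_k\Big)-\Phi_*=\mathcal O(1/n),\qquad\min_{1\le k\le n}\Phi(x_k)-\Phi_*=o(1/n),$$
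*where the constant depends on the run.*

*Proof.* The first estimate follows from Jensen's inequality and the summability in Theorem 1. For the second, the smallest gap is at most $\frac2n\sum_{n/2<k\le n}(\Phi(x_k)-\Phi_*)$, and this sum tends to zero. $\square$

## 4 Non-convergence above the Threshold

The function $\omega$ also produces nearly extremal cycles. In the limit of the construction, the increments have unit length, consecutive increments have inner product $-r$, and consecutive gradients are at squared distance $J$. This is the meaning of the quotient in (3).

**Lemma 8.** *Let $\alpha>\kappa_*$. There are an integer $N\ge2$, a Euclidean space $\mathcal E$, and $N$-periodic sequences $\{x_n\}$, $\{u_n\}$ in $\mathcal E$ with the following properties, where*
$$y_n=x_n+\delta(x_n-x_{n-1}),\qquad s_n=x_n-x_{n+1}-u_n .$$

(a) *Both sequences sum to zero over a period, and $\langle u_n,x_k\rangle$ depends only on $k-n$.*

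(b) *$\langle u_n,y_k-y_n\rangle<0$ whenever $k\not\equiv n\pmod N$.*

(c) *$\langle s_n,x_k-x_{n+1}\rangle\le0$ for all $k,n$.*

(d) *$\|u_n-u_{n-1}\|<\alpha\|y_n-y_{n-1}\|$ for all $n$.*

*If $\alpha>\kappa_0$, one can have in addition $s_n=0$ for all $n$.*

*Proof.* We use two parameters, $\rho\in[0,1[$ and $\epsilon\ge0$.

*A sequence of partial sums.* Put $w(z)=\rho z\,\omega(\rho z)=\sum_{j\ge1}w_jz^j$. Its coefficients are nonnegative and nonincreasing, $w(1)<1$, and $w_1=\rho r<1/(1+\delta)$. The function
$$h(z)=\frac1{1+w(z)}=\sum_{j\ge0}h_jz^j$$
is analytic on a neighbourhood of the closed disc, so $h_j$ decays geometrically. We have $h_0=1$ and $h_1=-\rho r$.

Set $h_j=0$ for $j<0$, and $H_k=\sum_{j\le k}h_j$. Then $H_k\to H:=h(1)\in\,]\frac12,1]$. The generating function of $\{H_k\}_{k\ge0}$ is $1/((1-z)(1+w))$. With the convention $w_0=1$, this means
$$H_0=1,\qquad H_k=\sum_{j=1}^k(w_{j-1}-w_j)H_{k-j}\quad(k\ge1).$$
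The weights in this recursion are nonnegative and sum to at most one. By induction, $0<(1-\rho r)H_{k-1}\le H_k\le1$ for $k\ge1$. Consequently
$$H_k\le1,\qquad(1+\delta)H_k-\delta H_{k-1}>0\qquad(k\ge0). \tag{19}$$

*The periodic sequences.* On the unit circle put
$$\chi=2\operatorname{Re}h-1=\frac{1-|w|^2}{|1+w|^2}>0 .$$
Let $\mathcal E$ be the space of complex functions on $\{\zeta:\zeta^N=1,\ \zeta\ne1\}$, with the real inner product $\langle x,x'\rangle=\frac1N\operatorname{Re}\sum_\zeta x(\zeta)\overline{x'(\zeta)}$. Define
$$x_n(\zeta)=\frac{\sqrt{\chi(\zeta)}}{\zeta-1}\,\zeta^n,\qquad u_n(\zeta)=-\frac{h(\zeta)+\epsilon}{\sqrt{\chi(\zeta)}}\,\zeta^n .$$
Property (a) is immediate. With $d_n=x_{n+1}-x_n$, we have
$$d_n(\zeta)=\sqrt\chi\,\zeta^n,\qquad s_n(\zeta)=\frac{1+\epsilon-\overline h}{\sqrt\chi}\,\zeta^n .$$

*Property (d).* The norms in (d) do not depend on $n$, and their squares are Riemann sums. As $N\to\infty$,
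$$\frac{\|u_n-u_{n-1}\|^2}{\|y_n-y_{n-1}\|^2}\longrightarrow\frac{\mathbb M\big[t|h+\epsilon|^2/\chi\big]}{\mathbb M\big[|1+\delta-\delta z|^2\chi\big]}=\frac{\mathbb M\big[t|h+\epsilon|^2/\chi\big]}{1+2D(1+\rho r)}. \tag{20}$$

If $\alpha>\kappa_0$, take $\rho=\epsilon=0$. Then $h=\chi=1$ and $s_n=0$, and the limit in (20) is $\kappa_0^2<\alpha^2$.

Otherwise, note that for $\epsilon=0$ the numerator in (20) is $\mathbb M[t/(1-|w|^2)]$. On the circle,
$$1-|w|^2\ge w(1)^2-|w|^2\ge w_1w_2\,t=\rho^3r\omega_1t .$$
By dominated convergence and (9), the numerator tends to $\mathbb M[t/(1-W)]=J$ as $\rho\uparrow1$. The limit in (20) then tends to $\kappa_*^2$. We fix $\rho<1$, and then $\epsilon>0$, so that this limit is below $\alpha^2$.

In both cases, (d) holds for all large $N$.

*Properties (b) and (c).* Sum over all $N$th roots of unity and subtract the term $\zeta=1$. For $|j|\le N/2+1$ we obtain
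$$\langle u_n,d_{n+j}\rangle=-h_j-\epsilon\mathbf 1_{j=0}+\frac{H+\epsilon}N,$$
$$\langle s_n,d_{n+j}\rangle=(1+\epsilon)\mathbf 1_{j=0}-h_{-j}-\frac{1+\epsilon-H}N,$$
up to errors that are exponentially small in $N$, uniformly in $j$. Summing over $j$ gives, uniformly for $1\le k\le N/2$,
$$\begin{aligned}
\langle u_n,y_{n-k}-y_n\rangle&=-\tfrac kN(H+\epsilon)+o(1/N),\\
\langle u_n,y_{n+k}-y_n\rangle&\le-\big[(1+\delta)H_{k-1}-\delta H_{k-2}+\epsilon\big]+\tfrac kN(H+\epsilon)+o(1/N),\\
\langle s_n,x_{n+1+k}-x_{n+1}\rangle&=-\tfrac kN(1+\epsilon-H)+o(1/N),\\
\langle s_n,x_{n+1-k}-x_{n+1}\rangle&=-\big[1+\epsilon-H_{k-1}\big]+\tfrac kN(1+\epsilon-H)+o(1/N).
\end{aligned}$$
The last two lines are needed only when $\epsilon>0$, since $s_n=0$ in the other case.

The first and third right sides are negative for large $N$. By (19), the second and fourth have the form $-\gamma_k+\frac kN\gamma+o(1/N)$, where every $\gamma_k$ is positive and $\gamma_k\to\gamma>0$. Choose $k_0$ so that $\gamma_k\ge\frac34\gamma$ for $k\ge k_0$. For $k_0\le k\le N/2$, the expression is at most $-\gamma/4+o(1/N)$. For each of the finitely many $k<k_0$, it tends to $-\gamma_k<0$. By periodicity, (b) and (c) hold for all large $N$. $\square$

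It remains to realize these sequences by a convex problem, while respecting the initialization $y_0=x_0$. One additional coordinate is enough.

**Theorem 3.** *Let $\delta>0$ and $\alpha>\kappa_*(\delta)$. There are a finite-dimensional space $\mathcal H$, a coercive function $f$ satisfying (A1), and a polytope $C$ with the following property. For $g$ the indicator function of $C$, Algorithm 1 with $\lambda_0=1$ and a suitable starting point in $C$ keeps $\lambda_n=1$ for all $n$, and generates a bounded sequence $\{X_n\}$ with*
$$\inf_n\Phi(X_n)>\Phi_* .$$
*In particular, no cluster point is a solution. If $\alpha>\kappa_0(\delta)$, the same conclusion holds for a problem with $g=0$.*

*Proof.* Take the sequences of Lemma 8 and let $\mathcal H=\mathcal E\times\mathbb R$.

*The additional coordinate.* Choose $\tau\in\,]\frac\delta{1+\delta},1[$ so close to $1$ that
$$c:=\frac{\tau(1-\tau)}{(1+\delta)\tau-\delta}<\alpha .$$
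Note that $c>1-\tau$. For a large $M>(1-\tau)^{-2}$, put
$$\xi_n=M\tau^n,\qquad\eta_0=M,\qquad\eta_n=\xi_n+\delta(\xi_n-\xi_{n-1})\quad(n\ge1).$$
For $n\ge1$ we have $0<\eta_n\le\eta_1<M\tau$ and $c\,\eta_n=\xi_n-\xi_{n+1}$.

Define $\psi$ by $\psi(0)=0$ and $\psi'(\eta)=\min\{c\eta,\ M(1-\tau)-1\}$. This function is convex and nonnegative, has a Lipschitz derivative, and satisfies
$$\psi'(\eta_0)+1=\xi_0-\xi_1,\qquad\psi'(\eta_n)=c\,\eta_n=\xi_n-\xi_{n+1}\quad(n\ge1).$$
Set $X_n=(x_n,\xi_n)$, $Y_0=X_0$, and $Y_n=(y_n,\eta_n)$ for $n\ge1$.

*The function $f$.* Put $\ell_k(y)=\langle u_k,y-y_k\rangle$ and
$$\ell(y,\eta)=\max\{\ell_0(y),\dots,\ell_{N-1}(y),\ \ell_0(y)+\eta-M\tau\}.$$
For large $M$, the last affine piece is the only active one at $Y_0$. By (b), the only active piece at $Y_n$ for $n\ge1$ is $\ell_{n\bmod N}$, with a margin that is uniform in $n$.

Let $\tilde\ell$ be the convolution of $\ell$ with a smooth even probability density supported in a ball of small radius $\varrho$. Then $\tilde\ell$ is convex and has a Lipschitz gradient. It agrees with $\ell$ near every $Y_n$, and $\ell\le\tilde\ell\le\ell+\mathcal O(\varrho)$. Let $B$ be a closed ball centred at $0$ that contains all $Y_n$, and define
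$$f(y,\eta)=\tilde\ell(y,\eta)+\psi(\eta)+\tfrac12\operatorname{dist}\big((y,\eta),B\big)^2 .$$
This function is coercive and satisfies (A1), and
$$\nabla f(Y_n)=(u_n,\ \xi_n-\xi_{n+1})\qquad(n\ge0). \tag{21}$$
Let $g$ be the indicator function of $C=\operatorname{conv}\{x_0,\dots,x_{N-1}\}\times[0,M]$. If $s_n\equiv0$, we may take $g=0$ instead.

*The run of the algorithm.* By (21), $X_n-\nabla f(Y_n)=X_{n+1}+(s_n,0)$. By (c), the vector $(s_n,0)$ belongs to $\partial g(X_{n+1})$. Hence
$$X_{n+1}=\operatorname{prox}_g\big(X_n-\nabla f(Y_n)\big)\qquad(n\ge0).$$
For $n\ge2$, property (d) and $c<\alpha$ give
$$\|\nabla f(Y_n)-\nabla f(Y_{n-1})\|\le\alpha\|Y_n-Y_{n-1}\| .$$
For $n=1$, the left side is at most $M(1-\tau)^2+\|u_1-u_0\|$, and the right side is at least $\alpha M(1+\delta)(1-\tau)$. Since $1-\tau<\alpha$, the inequality also holds for $n=1$ when $M$ is large. By induction, Algorithm 1 started at $X_0$ keeps $\lambda_n=1$ and generates $\{X_n\}$.

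*The objective gap.* By (a), the number $\Delta=\max_k\langle u_k,x_n\rangle$ does not depend on $n$, and $\ell_k(0)$ does not depend on $k$. The numbers $\langle u_k,x_n\rangle$ sum to zero over a period in $k$. By (a) and (b) they do not all vanish, so $\Delta>0$. We have
$$f(X_n)\ge\max_k\ell_k(x_n)=\ell_0(0)+\Delta,\qquad f(0)\le\ell_0(0)+\mathcal O(\varrho).$$
Also $0\in C$ by (a). For small $\varrho$, it follows that $\Phi(X_n)\ge\Phi_*+\Delta/2$ for all $n$. $\square$

**Remark 3.** The correction step of [3] reduces $\lambda_n$ when $\|x_{n+1}-x_n\|$ exceeds a tolerance. In the implementation proposed there, the tolerances are bounded below by a positive constant. Such a correction does not remove these examples. Replacing $f$ by $\gamma^2f(\cdot/\gamma)$, $C$ by $\gamma C$ and $X_0$ by $\gamma X_0$ scales the iterates by $\gamma$ and leaves the steps unchanged. For small $\gamma>0$, the correction is never activated.

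## 5 Further Discussion

Table 1 compares the two thresholds with the bounds of [3]. The entries are rounded evaluations of the formulas and play no part in the proofs.

**Table 1.** Bounds on $\alpha$. A dash marks a value of $\delta$ not covered by [3].

| $\delta$ | $\kappa(\delta)$ from [3] | $\kappa_*(\delta)$, exact for (1) | $\kappa_0(\delta)$, exact for $g=0$ | $2/(2\delta+1)$ from [3] |
|---|---|---|---|---|
| $0.25$ | – | 1.081 | 1.109 | 1.333 |
| $0.5$ | – | 0.848 | 0.894 | 1.000 |
| $\sqrt3-1$ | 0.500 | 0.702 | 0.752 | 0.812 |
| $1$ | 0.414 | 0.583 | 0.632 | 0.667 |
| $1.5$ | 0.284 | 0.442 | 0.485 | 0.500 |
| $2$ | 0.214 | 0.356 | 0.392 | 0.400 |
| $4$ | 0.106 | 0.204 | 0.221 | 0.222 |

The gap between $\kappa_*(\delta)$ and $2/(2\delta+1)$ is caused by the secant rule. With a constant step $\lambda$, the standard descent argument gives
$$\Phi(x_{n+1})+\frac{\delta L}2\|d_n\|^2\le\Phi(x_n)+\frac{\delta L}2\|d_{n-1}\|^2-\Big(\frac1\lambda-\frac{(2\delta+1)L}2\Big)\|d_n\|^2 .$$
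The proof of Theorem 1 then yields convergence whenever $\lambda L<2/(2\delta+1)$, with or without constraints. The quadratic example of [3] is thus extremal for constant steps. Under the secant rule, the iterates can avoid the regions of large curvature, as they do in Theorem 3, and constraints lower the threshold further.

## 6 Conclusions

For convex minimization with a Lipschitz gradient, and for every $\delta>0$, we have determined how far the constant $\alpha$ of the adaptive proximal extrapolated gradient method can be increased. Over problems of all dimensions, the threshold is $\kappa_*(\delta)$ in the composite case and $\kappa_0(\delta)$ in the smooth unconstrained case.

Three questions remain open. We have not decided the case where $\alpha$ equals the threshold. The dimension of our examples depends on $\alpha$ and $\delta$, so the threshold in a fixed dimension may be larger. For monotone operators that are not gradients, Theorem 3 gives the upper bound $\kappa_*(\delta)$, but we have not determined the exact range.
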